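# On the Detectability of Lagged Causal Edges in Regime-Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-lag Markov Switching Models (MSMs), the number of regimes and the regime-dependent causal graph are both identifiable. Regimes, however, also act as hidden confounders. We ask how much likelihood is lost when an edge is deleted and the model is refitted with $K$ regimes. For nonlinear Gaussian autoregressions, a weak edge of strength $a$ is worth $(\Theta(|a|))^{2K}$ nats per time step, uniformly in $K$ and in the sequence length. The weakest edge that $n$ observations can certify therefore has order $n^{-1/(2K)}$, and we give a test attaining this rate over finite model classes under any switching mechanism. An edge of any fixed strength can be hidden by $\Theta(\log n)$ regimes. The same exponent appears in lag selection and, for lag-one edges, under first-order Markov switching. When the ground truth itself switches, the exponent remains linear in $K$. The main tool is a Gauss quadrature rule for dependent sequences.

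## 1 Introduction

Identifiability guarantees that different explanations of the data induce different distributions. It does not say how different they are, and that determines whether a dataset can separate them.

This paper concerns the multi-lag MSMs of Balsells-Rodas et al. (2026a). They prove that analytic Gaussian transitions and their number $K$ are identifiable for any law of the switches, and deduce identifiability of regime-dependent causal graphs. In their synthetic model-selection experiment, $K$ and the lag are selected one at a time, with the other held at its true value.

These two ingredients compete to explain the same dependence. A correlation between $z^{(i)}_{t-\tau}$ and $z^{(j)}_t$ may come from an edge, or from dependence between the switches $s_{t-\tau}$ and $s_t$. So we ask: *how many regimes is an edge worth?*

We answer this with matching bounds. With one regime, deleting an edge of strength $a$ costs order $a^2$ in log-likelihood per step. Each further regime multiplies this cost by another factor of order $a^2$, and no choice of transitions or switching law does better.

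Sections 2 and 3 cover earlier work and notation. Section 4 presents (i) the price of an edge, (ii) its counterpart for lag selection, (iii) results for first-order Markov switching, and (iv) bounds for switching ground truths. Section 5 derives the sample complexity of edge detection. Proofs are in the appendices.

**Why the exponent matters in practice.** Spare regimes are often fitted to prevent state collapse. For example, Balsells-Rodas et al. (2026a) use $K=15$ on brain recordings where five or eight regimes end up active. Spare regimes do not affect identifiability, but they change the rate at which edges can be certified. A parsimony penalty may still prefer the model with the edge. That preference is then a modelling assumption which the data cannot check.

## 2 Related Work

Identifiability of Gaussian MSMs was established for one lag by Balsells-Rodas et al. (2024) and for several by Balsells-Rodas et al. (2026a). Later extensions cover recurrent switching (Balsells-Rodas et al., 2026b) and instantaneous effects with exponential families (Hulsman et al., 2026). These identifiability theorems concern exact equality of distributions.

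Markov switching is known to produce ARMA autocovariances (Zhang and Stine, 2001), and Psaradakis and Spagnolo (2006) study joint selection of the lag and the number of regimes. Tauchen and Hussey (1991) approximate autoregressions by chains on Gauss–Hermite nodes. Finesso et al. (2010) approximate finite-alphabet processes by hidden Markov models in divergence. Abraham et al. (2023) obtain sharp rates for two-state hidden Markov models near independence.

The closest techniques come from i.i.d. mixtures, where estimation rates deteriorate with the number of components (Heinrich and Kahn, 2018; Wu and Yang, 2020). Wu and Verdú (2010) use Gauss quadrature to approximate a Gaussian by a $K$-component location mixture with exponentially small error. Ma et al. (2024) prove converses using trigonometric moments. We borrow both ideas, and Lemma 7 is a vector form of Lemma 9 of Wu and Yang (2020).

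**Positioning.** To our knowledge, these are the first sharp rates for detecting a lagged edge against $K$ hidden regimes. Three features go beyond the i.i.d. theory.

- **One switch plays two roles.** Each $s_t$ must confound $z_t$ with both the past and the future. Applying quadrature to each confounder separately needs $K^2$ regimes for accuracy $a^{2K}$. We use $K$.
- **Uniformity in time.** The divergence is linear in the sequence length, so the results cover a single long trajectory. The dynamics need not be stable or stationary.
- **Unrestricted competitors.** The converse allows non-Gaussian transitions and switches with feedback from the observations.

## 3 Background

### 3.1 Markov Switching Models

An MSM on $\mathbb R^m$ with lag $L$ and $K$ regimes has density

$$
q(z_{1:T})=\sum_{s_{L:T}}q(s_{L:T})\,q(z_{1:L}\mid s_L)\prod_{t=L+1}^T\mathcal N\big(z_t;\boldsymbol m(z_{t-1:t-L},s_t),\Sigma(z_{t-1:t-L},s_t)\big).
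$$

Here $s_t\in[K]$ for $t>L$, the moments are analytic, and the law of the switches is arbitrary. The initial state $s_L$ ranges over its own finite set. We leave the initial densities unrestricted, as in the nonparametric family of Balsells-Rodas et al. (2026a).

The model **omits the edge** $(i,j,\tau)$ if, in every regime, the transition law of $z^{(j)}_t$ does not depend on $z^{(i)}_{t-\tau}$.

### 3.2 Gauss–Hermite Quadrature

Let $H_r$ be the Hermite polynomials, orthonormal under $\mathcal N(0,1)$. The $K$-point Gauss rule is a probability law with nodes $x_k$ and weights $w_k>0$. It satisfies $x_k^2\le4K$ and has the moments of $\mathcal N(0,1)$ up to degree $2K-1$. For $|\gamma|<1$, Mehler's formula is

$$
\sum_{r\ge0}\gamma^rH_r(x)H_r(y)=\frac1{\sqrt{1-\gamma^2}}\exp\frac{2\gamma xy-\gamma^2(x^2+y^2)}{2(1-\gamma^2)}.\tag{1}
$$

See Szegő (1975) for these facts. If $y$ is a standardised linear form in a Gaussian vector, then $H_r(y)$ is orthogonal to every polynomial of degree below $r$ in that vector.

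### 3.3 Divergences

Divergences between random vectors refer to their laws. We use the chain rule, data processing, joint convexity and Pinsker's inequality $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$. The Donsker–Varadhan inequality, applied to $\log(q/r)$, gives

$$
\mathrm{KL}(p\|r)\le2\,\mathrm{KL}(p\|q)+\log\big(1+\chi^2(q\|r)\big).\tag{2}
$$

If $q$ is smooth and $-\nabla^2\log q\succeq I/2$ everywhere, the logarithmic Sobolev inequality of Bakry and Émery (1985) gives

$$
\mathrm{KL}(p\|q)\le\mathbb E_p\|\nabla\log p-\nabla\log q\|^2.\tag{3}
$$

The letters $\eta,\eta'$ denote independent standard Gaussian noise, and $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Positive constants $c,C$ may change between lines.

## 4 Detectability Analysis

### 4.1 The Price of an Edge

Fix an edge $(i,j,\tau)$ with $1\le\tau\le M$, where $i=j$ is allowed. Under the ground truth $P$, the block $z_{1:M}$ has any density, and for $t>M$

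$$
z_t=G_t+\varepsilon_t,\qquad G_t=g(z_{t-1:t-M})+a\,z^{(i)}_{t-\tau}\,e_j,\qquad\varepsilon_t\overset{\text{iid}}\sim\mathcal N(0,I_m).\tag{4}
$$

Here $e_j$ is a coordinate vector and $a\ne0$. Any constant diagonal noise covariance reduces to this case by rescaling. We assume:

- **(p1)** $g$ is analytic, and $g^{(j)}$ does not depend on $z^{(i)}_{t-\tau}$.
- **(p2)** $G_t$ is a $\Lambda$-Lipschitz function of $z_{t-1:t-M}$, with $\Lambda\ge1$.

Linear maps and masked networks with cosine, Softplus or GELU activations satisfy both.

**Definition 1.** For a fitted lag $L$ and a length $T\ge2L$, the *price of the edge* is

$$
\Delta_K=\inf_Q\frac1T\,\mathrm{KL}(P\|Q),
$$

where $Q$ ranges over the MSMs with lag $L$ and at most $K$ regimes that omit the edge.

Requiring distinct transitions and positive path weights leaves $\Delta_K$ unchanged. Equal transitions can be merged, and mixing in the uniform switching law with weight $\epsilon$ costs at most $-\log(1-\epsilon)$.

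**Theorem 2 (Price of an edge).** *Assume (p1)–(p2) and $L\ge M+\tau$. There is $c=c(\Lambda,\tau,m)>0$ such that, for all $K\ge1$ and $T\ge2L$,*

$$
\Delta_K\ge(c|a|)^{2K}.
$$

*Conversely, for all such $K$ and $T$:*

*(i) There are absolute constants $a_0,C>0$ such that $\Delta_K\le(C|a|)^{2K}$ whenever $|a|\le a_0$.*

*(ii) For every $a$, if $L\ge M+\lceil4|a|\rceil\tau$, then $\Delta_K\le C_ae^{-c_aK}$, with positive constants depending only on $a$.*

*Proof sketch.* The full proof is in Appendix A.

1. Subtract a multiple of the innovation at time $t-\tau$ from the mean. This cancels the edge and leaves noise with autocorrelation of order $a$.
2. Write that noise as white noise plus a hidden Gaussian sequence of amplitude of order $|a|^{1/2}$.
3. Replace the hidden sequence by a $K$-valued one, preserving joint moments up to degree $2K-1$. The first discrepancy has size $|a|^K$, and the divergence is its square.
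4. For the converse, move $z^{(i)}_{t-\tau}$ through $K+1$ values. The competitor's predictive laws are linearly dependent, while the true ones are at distance at least $(c|a|)^K$ from being so.

The regimes constructed in (i) differ only in their intercepts. The competitor may gain other edges of strength $O(a)$. If $i\ne j$, its noise has an $O(a)$ correlation between coordinates $i$ and $j$. Neither change occurs in the next result.

### 4.2 Lag Selection

Let $g$ be any analytic Lipschitz mean of lag $M$. Fix a coordinate $j$ and a lag $\tau>M$.

**Corollary 3 (Phantom lags).** *Let $0<|a|\le a_0$, $K\ge1$ and $T\ge2(M+(K+1)\tau)$. There is a single-regime model $P$ of lag $M+K\tau$, containing the edge $(j,j,\tau)$ with coefficient $a$, such that*

$$
(c|a|)^{2K}\le\inf_Q\frac1T\mathrm{KL}(P\|Q)\le(C|a|)^{2K}.
$$

*The infimum is over MSMs with lag $M$ and at most $K$ regimes, and $c,C$ do not depend on $a,K,T$. The upper bound is met by a model with means $g+\mathrm{const}_k\,e_j$ and a common diagonal covariance.*

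See Appendix B for the proof. Switching intercepts can thus imitate, in any base model, a dependence beyond its true lag.

### 4.3 First-Order Markov Switching

The lower bound of Theorem 2 applies in particular to Markov switching. The next result shows that the upper bound does not rely on unusual switching laws.

**Theorem 4 (Markov switching).** *Assume (p1). In each case below, some MSM $Q$ that omits the edge, and whose switches form a time-homogeneous first-order Markov chain, satisfies the stated bound.*

*(i) Let $\tau=1$, $|a|\le a_K$ and $L\ge M+\lceil K\log(1/|a|)\rceil$. With $K$ regimes,*

$$
\mathrm{KL}(P\|Q)\le C_K\,(Ta^{2K}+a^4),
$$

*where $a_K,C_K>0$ depend only on $K$.*

*(ii) Let $|a|\le a_0$, $L\ge M+\tau$ and $k\ge1$. With $k^{\tau+1}$ regimes and a common diagonal covariance,*

$$
\mathrm{KL}(P\|Q)\le T(C|a|)^{2k}.
$$

See Appendix C for the proof. The term $a^4$ is a boundary effect, so the exponent of the divergence rate in (i) is exactly $2K$.

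### 4.4 Switching Ground Truths

Now let $P$ be an MSM with $K_*$ regimes:

$$
z_t=g_{s_t}(z_{t-1:t-M})+a\,\theta_{s_t}z^{(i)}_{t-\tau}\,e_j+\mathrm{diag}(\sigma_{s_t,1},\dots,\sigma_{s_t,m})\,\varepsilon_t.\tag{5}
$$

Each $g_k$ is Lipschitz and satisfies (p1), and all $\sigma_{k,l}>0$. The $\theta_k$ are fixed and not all zero, so the edge may be present in only some regimes.

**Theorem 5 (Regime-dependent edges).** *Let $L\ge M+\tau$ and $T\ge2L$. For all sufficiently small $|a|$, with threshold and constants independent of $T$:*

*(i) If $K\ge K_*^2$, then $\Delta_K\le(C|a|)^{2\lfloor K/K_*^2\rfloor}$.*

*(ii) If $\sigma_{1,j},\dots,\sigma_{K_*,j}$ are distinct and $P(s_t=k\mid s_{<t})\ge\pi_0>0$ for all $t,k$, then $\Delta_K\ge c_K\,a^{2K}$.*

*The constants may depend on the fixed parameters of (5) and on $\pi_0$. The threshold in (ii) may also depend on $K$.*

See Appendix D for the proof.

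## 5 Testing

Suppose we observe $N\ge1$ independent sequences of length $T\ge2L$, where $L\ge M+\tau$, and put $n=NT$. The null hypothesis is that a model with at most $K$ regimes, omitting the edge, generated the data. The alternative is (4), under (p1)–(p2).

**Corollary 6 (Sample complexity).**

*(i) If $|a|\le a_0$ and $n\le(c/|a|)^{2K}$, then for each $P$ there is a null model $Q$ such that the two error probabilities of any test of $Q$ against $P$ sum to at least $1/2$. Here $c$ is absolute.*

*(ii) Suppose that, under both hypotheses, the transition laws of coordinate $j$ belong to a known list of size $2^B$. Then one test has both error probabilities at most $\alpha$ whenever*

$$
n\ge(C/|a|)^{2K}\big(B+\log(1/\alpha)\big),\qquad C=C(\Lambda,\tau,m).
$$

*This holds for every switching mechanism under the null, and every alternative whose edge coefficient is at least $|a|$ in absolute value.*

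See Appendix E for the proof. The list in (ii) may consist of all networks stored in $B$ bits, and the test never estimates the law of the switches. For fixed $K$ and $B$, the detection threshold has order $n^{-1/(2K)}$.

By data processing, (i) also holds for switching dynamical systems, even when the decoder and observation noise are known.

## 6 Conclusions

Each regime that the analyst is willing to entertain multiplies the sample size needed to certify a weak edge by order $a^{-2}$. Logarithmically many regimes hide an edge of any strength. An upper bound on $K$ is unnecessary for identifiability, but it governs what a finite sample can establish about the graph.

We have not optimised the constants, and our $a_0$ is small. For switching ground truths, we locate the exponent only between $2\lfloor K/K_*^2\rfloor$ and $2K$. The exact exponent also remains open for first-order Markov competitors of bounded lag, and for edges with $i\ne j$ when the competitor must have diagonal noise.

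## References

- K. Abraham, E. Gassiat and Z. Naulet (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inf. Theory*.
- D. Bakry and M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- C. Balsells-Rodas, Y. Wang and Y. Li (2024). On the identifiability of switching dynamical systems. *ICML*.
- C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang and Y. Li (2026a). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- C. Balsells-Rodas, Z. Xiang, X. Sumba and Y. Li (2026b). End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.
- L. Finesso, A. Grassi and P. Spreij (2010). Approximation of stationary processes by hidden Markov models. *Math. Control Signals Syst.*
- P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
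- R. Hulsman, C. Balsells-Rodas and S. Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
- H. O. Lancaster (1958). The structure of bivariate distributions. *Ann. Math. Statist.*
- Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Z. Psaradakis and N. Spagnolo (2006). Joint determination of the state dimension and autoregressive order for models with Markov regime switching. *J. Time Ser. Anal.*
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- G. Tauchen and R. Hussey (1991). Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models. *Econometrica*.
- Y. Wu and S. Verdú (2010). The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
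- J. Zhang and R. A. Stine (2001). Autocovariance structure of Markov regime switching models and model selection. *J. Time Ser. Anal.*

## Appendix A. Proof of Theorem 2

Sections A.1–A.2 construct the quadrature rule for dependent sequences. Section A.3 turns it into an MSM, and Section A.4 proves the lower bound.

### A.1 Preliminaries

**Lemma 7 (Moment matching).** *Let the random vectors $U,V$ have equal moments up to degree $2K-1$. Suppose that $\|U-\mathbb EU\|$ and $\|V-\mathbb EV\|$ have $L^r$ norm at most $B\sqrt r$ for all $r\ge2K$. Then, for $\delta\le\delta_0(B)$,*

$$
\chi^2(\delta U+\eta\,\|\,\delta V+\eta)\le(C_B\delta^2)^{2K}.
$$

*Proof.* Translate so that the common mean is zero, and let $\varphi$ be the density of $\eta$. The density of $\delta V+\eta$ is

$$
p_V(x)=\varphi(x)\,\mathbb Ee^{\delta\langle V,x\rangle-\delta^2\|V\|^2/2}\ge\varphi(x)\,e^{-\delta^2B^2K},
$$

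by Jensen's inequality. For independent $U,V$ we have $\int p_Up_V/\varphi=\mathbb Ee^{\delta^2\langle U,V\rangle}$. Expanding the exponentials gives

$$
\int\frac{(p_U-p_V)^2}{\varphi}=\sum_{r\ge2K}\frac{\delta^{2r}}{r!}\big\|\mathbb EU^{\otimes r}-\mathbb EV^{\otimes r}\big\|^2\le4\sum_{r\ge2K}(eB^2\delta^2)^r.
$$

The two displays prove the claim. ∎

From now on $\gamma=1/32$. Define a truncated expansion of the type studied by Lancaster (1958):

$$
R(k\mid y)=w_k\sum_{r<K}\gamma^rH_r(x_k)H_r(y).
$$

Given $y$, a *Gaussian draw* is $u=\gamma y+\sqrt{1-\gamma^2}\,\eta'$. A *rounded draw* is $u=x_k$ with probability $R(k\mid y)$.

**Lemma 8 (Rounding).** *If $y^2\le8K$, then $R(\cdot\mid y)$ is a strictly positive probability vector. For either draw, $\mathbb E[u^d\mid y]$ is a polynomial of degree at most $d$. The difference between the two polynomials is a combination of the $H_r(y)$ with $2K-d\le r\le d$.*

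*Proof.* Exactness of the Gauss rule gives $\sum_kR(k\mid y)=1$. Since $x_k^2+y^2\le12K$, the full series (1) is at least

$$
\exp\Big(-\frac{\gamma(x_k^2+y^2)}{2(1-\gamma)}\Big)\ge e^{-6K/31}>0.8^K.
$$

Formula (1) also gives $\sum_r2^{-r}H_r(x)^2=\frac2{\sqrt3}e^{x^2/3}$. By Cauchy–Schwarz, the terms with $r\ge K$ have absolute sum at most

$$
(2\gamma)^K\tfrac2{\sqrt3}\,e^{2K}<0.6^K.
$$

This proves positivity.

The coefficient of $H_r(y)$ in $\mathbb E[u^d\mid y]$ is $\gamma^r\,\mathbb E[\eta^dH_r(\eta)]$ for the Gaussian draw. For the rounded draw it is $\gamma^r\mathbf 1_{r<K}\sum_kw_kx_k^dH_r(x_k)$. Both vanish for $r>d$, by exactness in the second case. If $r\le d$ and $r+d\le2K-1$, then $r<K$, and exactness makes them equal. ∎

### A.2 Quadrature for dependent sequences

**Lemma 9.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $\omega\in\mathbb R^\ell$ be centred Gaussian with unit variances. Suppose that $|\mathrm{Cov}(\omega_t,\omega_{t+1})|\le\rho$, where $0<\rho\le\rho_0$, and that all other covariances vanish. Put $\delta^2=2\rho/\gamma^2$. For every $K$ there is a random sequence $s\in[K]^\ell$, independent of $\eta$, such that $\omega'_t=\delta x_{s_t}+\sqrt{1-\delta^2}\,\eta_t$ satisfies*

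$$
\mathrm{KL}(P'\|\omega')\le32\,\mathrm{KL}(P'\|\omega)+\ell\,(C\rho)^{2K}
$$

*for every law $P'$ on $\mathbb R^\ell$.*

*Proof.* **Representation.** Let $r_t=\mathrm{Cov}(\omega_t,\omega_{t+1})/(2\rho)\in[-\frac12,\frac12]$. Set

$$
\alpha_1=0,\qquad\beta_t=\sqrt{1-\alpha_t^2},\qquad\alpha_{t+1}=r_t/\beta_t.
$$

By induction, $\alpha_t^2\le\frac12$. Let $\zeta_0,\dots,\zeta_\ell$ be independent standard Gaussians, and put $y_t=\alpha_t\zeta_{t-1}+\beta_t\zeta_t$. Given $\zeta$, let the $u_t$ be independent Gaussian draws from the $y_t$. Comparing covariances shows that $\delta u+\sqrt{1-\delta^2}\,\eta$ has the law of $\omega$.

**Replacement.** We modify this construction in five stages, in the manner of Lindeberg. Stages 1 and 2 replace the $\zeta_t$ of even and then odd index by independent Gauss-rule variables. After these stages, $y_t^2\le8K$. Stages 3, 4 and 5 replace Gaussian draws by rounded draws, one residue class of $t$ modulo 3 at a time. The result has the form required of $\omega'$.

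In stage 1 or 2, condition on the $\zeta$'s of the other parity. The blocks $(u_t,u_{t+1})$, for $t$ of the parity being replaced, are then independent. Each is an affine function of $\zeta_t$ plus independent noise. Its moments up to degree $2K-1$ are therefore unchanged.

In stage 3, 4 or 5, condition on $\zeta_{t+1}$ for every $t$ in the class being replaced. The blocks $(u_{t-1},u_t,u_{t+1})$ are independent, since each involves only the unconditioned variables $\zeta_{t-1},\zeta_t$. Consider a monomial $u_{t-1}^{d'}u_t^du_{t+1}^{d''}$ of degree at most $2K-1$. By Lemma 8, the change in its expectation is a combination of terms

$$
\mathbb E\big[\Pi(\zeta_{t-1},\zeta_t)\,H_r(y_t)\big],\qquad\deg\Pi\le2K-1-d,\quad2K-d\le r\le d.
$$

The integrand has degree at most $2K-1$, so its expectation equals the Gaussian one. That expectation is zero because $r>\deg\Pi$. The moments are again unchanged.

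In all stages, blocks are truncated at the ends of the sequence.

**Cost.** Each centred block has at most three coordinates. Its norm is bounded by $C\sqrt K$ plus a constant times the norm of a standard Gaussian vector of bounded dimension. Lemma 7 therefore applies with an absolute $B$ and amplitude $\delta/\sqrt{1-\delta^2}$. Each noisy block contributes $\chi^2\le(C\rho)^{2K}$, uniformly in the conditioned variables.

The quantity $1+\chi^2$ is multiplicative over independent blocks, and the conditioned variables have the same law before and after the stage. By data processing, each stage has $\log(1+\chi^2)\le\ell(C\rho)^{2K}$. Five applications of (2) complete the proof. ∎

### A.3 Upper bounds

Let $v=e_j$ if $i=j$, and $v=(e_i+e_j)/\sqrt2$ otherwise. Put $b=a/(v_iv_j)$, so that $|b|\le2|a|$. For $t>M$ define

$$
\xi_t=v^\top(z_t-G_t),\qquad\varepsilon_t^\perp=z_t-G_t-\xi_tv.
$$

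Let $S$ be the shift $(S\xi)_t=\xi_{t-\tau}$, with zero padding.

**Lemma 10 (Moving an edge into the noise).** *Let $F(x)=1+\sum_{l=1}^df_lx^l$ with $f_1=b$, and let $L\ge M+d\tau$. Let $\omega=F(S)\xi$, with $\xi$ standard Gaussian. Suppose that $\omega'_t=\mu_{t,s_t}+\sigma_t\eta_t$, where $s$ is $[K]$-valued and independent of $\eta$, and the constants $\mu_{t,k}$ and $\sigma_t>0$ do not depend on $t$ for $t>L$. Then some MSM $Q$ with lag $L$ and switches $s$ omits the edge and satisfies $\mathrm{KL}(P\|Q)=\mathrm{KL}(\omega\|\omega')$.*

*Proof.* The map $z_{1:T}\mapsto(z_{1:M},\varepsilon^\perp,F(S)\xi)$ is a bijection, inverted recursively in time. Under $P$, its three components are independent. Define $Q$ by replacing the third with an independent copy of $\omega'$. This gives the identity of divergences.

Under $Q$, for $t>L$,

$$
z_t=G_t-v\sum_{l=1}^df_l\,\xi_{t-l\tau}+\mu_{s_t}v+(\varepsilon^\perp_t+\sigma\eta_tv).
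$$

Each $\xi_u$ is an analytic function of $z_{u-M:u}$. So this is an analytic Gaussian transition of lag at most $L$, with constant positive definite covariance. In the sum, $z^{(i)}_{t-\tau}$ occurs only in $\xi_{t-\tau}$, linearly and with coefficient $v_i$. Its total coefficient in coordinate $j$ is $a-bv_iv_j=0$. The tuple $s_{M+1:L}$ serves as the initial state. ∎

**Proof of Theorem 2(i).** Take $F(x)=1+bx$. Standardise the coordinates of $\omega$, and list them one residue class modulo $\tau$ after another. Lemma 9 applies with $\rho=|b|$. For $t>M+\tau$ the standardising factor is the constant $\sqrt{1+b^2}$, so Lemma 10 applies after rescaling. ∎

**Proof of Theorem 2(ii).** Take $d=\lceil4|a|\rceil$ and $F(x)=(1+bx/d)^d$. The singular values of $F(S)$ lie in $[2^{-d},2^d]$. Hence $\omega=\mu+\sqrt2\sigma\eta'$ in law, where $2\sigma^2=4^{-d}$ and $\mu$ is an independent centred Gaussian vector with variances at most $4^d$.

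Let $h=K^{-1/2}$, and let $\mathcal X$ be the set of multiples of $h$ in $[-\sqrt K/3,\sqrt K/3]$. It has at most $K$ points. Put $Z_\varsigma(y)=h\sum_{x\in\mathcal X}\varphi_\varsigma(x-y)$.

Given $\mu$, draw the $s_t\in\mathcal X$ independently with probabilities proportional to $\varphi_\sigma(s_t-\mu_t)$. Set $\omega'_t=s_t+\sigma\eta_t$. Its conditional density at $y$ is

$$
\varphi_{\sqrt2\sigma}(y-\mu_t)\,\frac{Z_{\sigma/\sqrt2}\big((y+\mu_t)/2\big)}{Z_\sigma(\mu_t)}.
$$

Joint convexity gives

$$
\mathrm{KL}(\omega\|\omega')\le\sum_t\mathbb E\Big[\log Z_\sigma(\mu_t)-\log Z_{\sigma/\sqrt2}\big((\omega_t+\mu_t)/2\big)\Big].
$$

By Poisson summation, the sum defining $Z_\varsigma$, extended to the whole lattice, equals $1+O(e^{-2\pi^2\varsigma^2K})$. Thus $Z_\varsigma\le1+Ce^{-cK}$ everywhere, and $Z_\varsigma(y)\ge1-Ce^{-cK}$ for $|y|\le\sqrt K/6$. For all $y$ we also have $Z_\varsigma(y)\ge h\varphi_\varsigma(y)$.

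The arguments above are centred Gaussians of bounded variance, so each summand is at most $C_ae^{-c_aK}$. Lemma 10 completes the proof. ∎

### A.4 Lower bound

**Lemma 11 (Witness).** *Assume (4), (p1) and (p2), and let $t>M+\tau$. Take any $K$ transition laws for $z_t^{(j)}$, Gaussian or not, that do not depend on $z^{(i)}_{t-\tau}$. There is a function $\psi_t(z_{1:t})\in[-1,1]$ with conditional mean zero under each of them, such that*

$$
\mathbb E_P[\psi_t\mid z_{1:t-\tau-1}]\ge\kappa:=(c_0|a|)^K,\qquad c_0=\frac{e^{-\Lambda\tau\sqrt m-\Lambda^2\tau/2}}{72\Lambda}.
$$

*The function is determined by $\Lambda$, these $K$ laws and the true transition law of $z^{(j)}_t$.*

*Proof.* **Construction.** Write $h=z_{1:t-1}$ and $\mu(h)=G_t^{(j)}$, and put $\theta=1/(\Lambda\sqrt K)$. Choose $\alpha(h)\in\mathbb C^{K+1}$ with $\|\alpha\|_1=1$ such that

$$
\Psi(x)=\sum_{l=0}^K\alpha_l\,e^{\mathrm il\theta x}
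$$

has mean zero under all $K$ laws. This imposes only $K$ linear constraints. For a measurable choice, project the coordinate vectors onto the solution space and normalise the first nonzero projection. This choice does not depend on $z^{(i)}_{t-\tau}$.

Under $P$, the conditional mean of $\Psi(z_t^{(j)})$ is $\Pi(e^{\mathrm i\theta\mu(h)})$, where

$$
\Pi(\lambda)=\sum_{l=0}^K\alpha_le^{-l^2\theta^2/2}\lambda^l.
$$

Let $D(h)$ be the modulus of this mean. Multiply $\Psi(z_t^{(j)})$ by the unit complex number that makes its mean $D(h)$, and let $\psi_t$ be the real part. It remains to bound the conditional mean of $D$.

**Interpolation.** For $r=0,\dots,K$, let $h^r$ be $h$ with $z^{(i)}_{t-\tau}$ increased by $r/\sqrt K$. These histories share the polynomial $\Pi$. Since $|a|\le\Lambda$, the points $\lambda_r=e^{\mathrm i\theta\mu(h^r)}$ lie on an arc of length at most 1. Hence

$$
|\lambda_r-\lambda_{r'}|\ge\frac{|a|\,|r-r'|}{2\Lambda K}.
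$$

The coefficients of $\Pi$ have $\ell^1$ norm at least $e^{-K/2}$. Those of $\prod_{r'\ne r}(\lambda-\lambda_{r'})$ have $\ell^1$ norm at most $2^K$. Lagrange interpolation gives

$$
e^{-K/2}\le\max_rD(h^r)\,\Big(\frac{4\Lambda K}{|a|}\Big)^K\sum_{r=0}^K\frac1{r!(K-r)!}\le\max_rD(h^r)\,\Big(\frac{8e\Lambda}{|a|}\Big)^K.
$$

Therefore $\max_rD(h^r)\ge(|a|/(36\Lambda))^K$.

**Averaging.** Condition on $z_{1:t-\tau-1}$, and let $f$ be the conditional density of $z_{t-\tau:t-1}$. By translation invariance of Lebesgue measure,

$$
(K+1)\,\mathbb ED=\sum_r\int D(h^r)f(h^r)\ge\Big(\frac{|a|}{36\Lambda}\Big)^K\int\min_rf(h^r).\tag{6}
$$

Passing from $h$ to $h^r$ changes the innovation vector $\varepsilon=\varepsilon_{t-\tau:t-1}$ by at most $\Lambda\sqrt{\tau K}$ in norm. Jensen's inequality and $\mathbb E\|\varepsilon\|\le\sqrt{m\tau}$ give

$$
\int\min_rf(h^r)\ge\mathbb E\,e^{-\|\varepsilon\|\Lambda\sqrt{\tau K}-\Lambda^2\tau K/2}\ge e^{-K(\Lambda\tau\sqrt m+\Lambda^2\tau/2)}.\tag{7}
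$$

Since $K+1\le2^K$, the claim follows. ∎

**Proof of the lower bound in Theorem 2.** For $t>L$, the predictive law of $z^{(j)}_t$ under $Q$ is a mixture of its $K$ transition laws. It therefore gives $\psi_t$ mean zero, whatever the mixing weights are. The chain rule, Pinsker's inequality and Jensen's inequality yield

$$
\mathrm{KL}(P\|Q)\ge\frac12\sum_{t>L}\mathbb E_P\big[D(z_{1:t-1})^2\big]\ge\frac{(T-L)\kappa^2}2\ge\frac{T\kappa^2}4.\qquad∎
$$

## Appendix B. Proof of Corollary 3

Let $\xi$ be a standard Gaussian vector indexed by $M-\tau<t\le T$, of length $\ell\le2T$. Let $S$ be the shift by $\tau$, and put

$$
A=\sum_{l=0}^K(-aS)^l,\qquad r=A^{-1}\xi,\qquad\omega=(I+aS)\xi.
$$

Define $P$ by setting $z^{(j)}_t-g^{(j)}(z_{t-1:t-M})=r_t$ for $t>M$. The other residuals are independent standard Gaussians, and the initial block is independent of all residuals.

For $t>M+K\tau$ we have $r_t=-\sum_{l=1}^K(-a)^lr_{t-l\tau}+\xi_t$. So $P$ has the form (4), with lag $M+K\tau$ and coefficient $a$ on the edge $(j,j,\tau)$. For $|a|\le\frac12$, its mean has Lipschitz constant at most $1+2\,\mathrm{Lip}(g)$. Every lag-$M$ model omits this edge, and Section A.4 gives the lower bound.

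For the upper bound, put $J=(A(I+aS))^{-1}=(I-(-aS)^{K+1})^{-1}$. This matrix has determinant 1, so

$$
\mathrm{KL}(r\|\omega)=\mathrm{KL}(J\xi\|\xi)=\tfrac12(\|J\|_F^2-\ell)\le\ell\,a^{2K+2}.
$$

Standardise and reorder $\omega$ as in Section A.3, and apply the same transformation to $r$. Lemma 9 gives $\mathrm{KL}(r\|\omega')\le T(C|a|)^{2K}$ on the original scale.

Discard the coordinates $t\le M$. The remaining coordinates share the scale $\sqrt{1+a^2}$. Using $\omega'_t$ in place of $r_t$ therefore defines the required lag-$M$ model. ∎

## Appendix C. Proof of Theorem 4

### C.1 Proof of (i)

Constants in this subsection may depend on $K$. Index the times after $M$ by $1,\dots,\ell$.

**The chain.** Let $\lambda=\gamma\,\mathrm{sign}(b)$. Let $u$ be the stationary Gaussian sequence with covariance $\Phi_{tt'}=\lambda^{|t-t'|}$. Let $s$ be the Markov chain with initial law $(w_k)$ and transition probabilities $R(k'\mid\mathrm{sign}(b)x_k)$. By Lemma 8, these are at least some $p_K>0$. Put $\bar u_t=x_{s_t}$.

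The sequences $u$ and $\bar u$ have equal joint moments up to degree $2K-1$. We show this by induction on the last time index, the first case being the Gauss rule. Consider $\Pi(\bar u_{<t})\bar u_t^d$ with $\deg\Pi\le2K-1-d$. Replacing the last rounded draw by a Gaussian draw changes its mean by a combination of terms $\mathbb E[\Pi\,H_r(\pm\bar u_{t-1})]$ with $\deg\Pi<r\le d$. By induction these take their Gaussian value, which is zero. What remains is the mean of a polynomial of degree at most $2K-1$ in $\bar u_{<t}$, and it also takes its Gaussian value.

**The filter.** Put $\beta=\lambda-b$ and

$$
F_\infty(x)=\frac{1-\beta x}{1-\lambda x}=1+b\sum_{l\ge1}\lambda^{l-1}x^l.
$$

On the unit circle,

$$
|F_\infty(x)|^2=\frac\beta\lambda+\frac{(1-\beta/\lambda)(1-\beta\lambda)}{|1-\lambda x|^2}.
$$

This is the spectral density of $\nu(\delta u+\eta)$, with $\nu^2=1-|b|/\gamma$ and $\delta^2=O(|a|)$.

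Let $F$ be the truncation of $F_\infty$ at degree $\lceil K\log(1/|a|)\rceil$. Put $\Gamma'=F(S)F(S)^\top/\nu^2$ and $\Gamma=I+\delta^2\Phi$. Zero padding changes the $(t,t')$ covariance by $O(a^2\gamma^{t+t'})$. Truncation changes the covariance matrix by $O(|a|^K)$ in operator norm. Thus

$$
\|\Gamma'-\Gamma\|_F^2\le C(a^4+\ell a^{2K}).\tag{8}
$$

Both matrices have spectrum in $[\frac12,2]$ for small $|a|$.

Let $p=\mathcal N(0,\Gamma')$, and let $q$ be the density of $\delta\bar u+\eta$. By Lemma 10 it suffices to bound $\mathrm{KL}(p\|q)$. The Markov property allows the initial state in that lemma to be reduced to $s_L$.

**Posterior means.** Put $W(u)=\delta\langle u,z\rangle-\delta^2\|u\|^2/2$ and

$$
A(\delta,z)=\frac{\mathbb E[u\,e^{W(u)}]}{\mathbb E[e^{W(u)}]}=\delta\Phi(I+\delta^2\Phi)^{-1}z.
$$

Define $\bar A$ by the same ratio with $\bar u$ in place of $u$. Then

$$
\nabla\log q=-z+\delta\bar A,\qquad-\Gamma^{-1}z=-z+\delta A,\qquad-\nabla^2\log q=I-\delta^2\,\mathrm{Cov}(\bar u\mid z).
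$$

Treat $\delta\in[0,1]$ as a free parameter. The Taylor coefficient of order $r$ of either ratio involves only moments of degree at most $r+1$. So $A$ and $\bar A$ agree through order $2K-2$ at $\delta=0$.

**Remainders.** For every $z$ and $\delta$, the posterior law of $s$ is an inhomogeneous Markov chain. Its transitions are the prior ones, reweighted by a positive function of the destination and renormalised. At each step, all rows therefore dominate $p_K$ times a common probability vector. Two groups of variables separated by a time gap $d$ are consequently within total variation $(1-p_K)^d$ of independence.

A joint cumulant is a polynomial in moments and vanishes when its arguments split into two independent groups. Hence a posterior cumulant of at most $2K$ single-time functions, each bounded by 1, is at most $C(1-p_K)^d$ in absolute value. Here $d$ is the largest gap between their consecutive times. In particular $\|\mathrm{Cov}(\bar u\mid z)\|\le C$, so (3) applies for small $|a|$.

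The derivative $\partial_\delta^{2K-1}\bar A_t$ is a finite sum of posterior cumulants of $\bar u_t$ with at most $2K-1$ copies of

$$
\partial_\delta W=\sum_l(\bar u_lz_l-\delta\bar u_l^2)\qquad\text{and}\qquad\partial_\delta^2W=-\sum_l\bar u_l^2.
$$

The largest gap among $t,l_1,\dots,l_r$ is at least $r^{-2}\sum_k|l_k-t|$. By multilinearity, there is $\vartheta=\vartheta_K<1$ such that

$$
|\partial_\delta^{2K-1}\bar A_t|\le C\Big(\sum_l\vartheta^{|l-t|}(1+|z_l|)\Big)^{2K-1}.
$$

The right side has bounded second moment under $p$, uniformly in $t$ and $\ell$. Also $\|\partial_\delta^{2K-1}A\|\le C\|z\|$, because $\|\Phi\|\le2$. Taylor's theorem gives $\mathbb E_p\|A-\bar A\|^2\le C\ell\,\delta^{4K-2}$. Finally, by (3) and (8),

$$
\mathrm{KL}(p\|q)\le2\,\mathbb E_p\|(\Gamma'^{-1}-\Gamma^{-1})z\|^2+2\delta^2\,\mathbb E_p\|A-\bar A\|^2\le C(a^4+\ell a^{2K}).\qquad∎
$$

### C.2 Proof of (ii)

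Put $\tilde\varepsilon_t=\varepsilon_t+a\,\varepsilon^{(i)}_{t-\tau}e_j$, with zero padding. For $t>M+\tau$,

$$
z_t=g(z_{t-1:t-M})+a\,G^{(i)}_{t-\tau}e_j+\tilde\varepsilon_t,
$$

and this mean omits the edge. Comparing covariances shows that $\tilde\varepsilon$ has the law of

$$
\sqrt{|a|}\,\big(\zeta_te_i+\mathrm{sign}(a)\zeta_{t-\tau}e_j\big)+D_t^{1/2}\eta_t.
$$

Here $\zeta$ is standard Gaussian with zero padding. The matrix $D_t\succeq I/2$ is diagonal, and constant for $t>M+\tau$.

Write the first term as $J\zeta$, so that $\|J\|^2\le4|a|$. With $\delta^2=8|a|$ we have $JJ^\top/\delta^2\preceq I/2$. Whatever the law of $\zeta$, the displayed sequence can therefore be generated as $(J/\delta)(\delta\zeta+\eta')$ plus a fixed independent Gaussian vector.

Replace the $\zeta_t$ by independent $k$-point Gauss-rule variables. By data processing and Lemma 7, this costs at most $T(C|a|)^{2k}$. As in Lemma 10, the map $z_{1:T}\mapsto(z_{1:M},\tilde\varepsilon)$ is a bijection, so we obtain an MSM with the same bound. Its switches $s_t=(\zeta_{t-\tau},\dots,\zeta_t)$ form a homogeneous Markov chain on $k^{\tau+1}$ states. ∎

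## Appendix D. Proof of Theorem 5

**(i)** Condition on the true regime path. Put $\xi_t=v^\top\varepsilon_t$ and $\omega_t=\xi_t+b_t\xi_{t-\tau}$, with zero padding, where

$$
b_t=\frac{a\,\theta_{s_t}\,\sigma_{s_{t-\tau},i}}{v_iv_j\,\sigma_{s_t,j}}.
$$

Substituting $\xi_t=\omega_t-b_t\xi_{t-\tau}$ into (5) cancels the edge, as in Lemma 10. Lemma 9 allows time-varying correlations, so it applies to the standardised and reordered $\omega$ with $k=\lfloor K/K_*^2\rfloor$ nodes.

The resulting transition is determined by $s_t$, $s_{t-\tau}$ and the node. This gives at most $K$ regimes. The divergence is at most $T(C|a|)^{2k}$ for every path, and joint convexity gives the same bound after averaging over paths. ∎

**(ii)** Fix $t>L$ and a history $h$. For $r=0,\dots,K$, let $h^r$ be $h$ with $z^{(i)}_{t-\tau}$ increased by $r$. Let $p_r,q_r$ be the predictive densities of $z_t^{(j)}$ at $h^r$ under $P,Q$. The $q_r$ lie in a space of dimension at most $K$, so $\sum_r\alpha_rq_r=0$ for some $\alpha$ with $\|\alpha\|_1=1$.

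Write $\sigma_k=\sigma_{k,j}$. For some $\mu_k=\mu_k(h)$,

$$
p_r=\sum_k\pi_{kr}\,\varphi_{\sigma_k}(\cdot-\mu_k-a\theta_kr).
$$

Each $\pi_{kr}$ is an average of the probabilities $P(s_t=k\mid s_{<t})$, so $\pi_{kr}\ge\pi_0$. Taylor expansion in $L^1$ gives

$$
\sum_r\alpha_rp_r=\sum_k\sum_{d=0}^K\beta_{kd}\,\varphi^{(d)}_{\sigma_k}(\cdot-\mu_k)+O(|a|^{K+1}),\qquad\beta_{kd}=\frac{(-a\theta_k)^d}{d!}\sum_r\alpha_r\pi_{kr}r^d.
$$

For any $k$ with $\theta_k\ne0$, invertibility of the Vandermonde matrix gives $\max_d|\beta_{kd}|\ge c|a|^K$.

The $L^1$ norm of the double sum is at least $c\max_{k,d}|\beta_{kd}|$, uniformly in the $\mu_k$. Suppose otherwise, and take a sequence of such sums with largest coefficient 1 and norm tending to zero. Along a subsequence, that coefficient belongs to a fixed $k$. Translate so that $\mu_k=0$, and pass to a further subsequence along which all coefficients converge and all means converge in $[-\infty,\infty]$. By Fatou's lemma, the pointwise limit vanishes. It is a nontrivial sum of polynomials times Gaussians with distinct variances. This is impossible, because the widest Gaussian present dominates at infinity.

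For small $|a|$ we conclude that $\max_r\|p_r-q_r\|_1\ge c|a|^K$ at every history. Now average as in (6), with $f$ the density of $z_{1:t-1}$. Given the regime path, the calculation in (7) bounds $\int\min_rf(h^r)$ below by a positive constant independent of $t$ and the path. The bound survives averaging over paths, since a minimum of averages is at least the average of the minima. The chain rule and Pinsker's inequality finish the proof. ∎

## Appendix E. Proof of Corollary 6

**(i)** The model $Q$ from Theorem 2(i) satisfies $\mathrm{KL}(P^{\otimes N}\|Q^{\otimes N})\le n(C|a|)^{2K}$. This is at most $\frac12$ when $c$ is small enough. By Pinsker's inequality, the total variation distance is then at most $\frac12$. ∎

**(ii)** In each sequence, use every $(\tau+1)$-th time, starting from $L+1$. This gives $n'\ge n/(2(\tau+1))$ times in total.

For each candidate true law in the list, and each $K$-tuple of listed laws that omit the edge, construct $\psi_t$ as in Lemma 11 and average it over these times. Declare the edge present if, for some candidate, the average exceeds $\kappa/2$ for every tuple.

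Under the null, fix the true tuple. For every candidate, the $\psi_t$ are martingale differences in $[-1,1]$, whatever the switching mechanism. The Azuma–Hoeffding inequality and a union bound give error at most $2^Be^{-n'\kappa^2/8}$.

Under the alternative, fix the true candidate. For every tuple, Lemma 11 and the spacing of the times show that each term has conditional mean at least $\kappa$ given the earlier terms. The error is therefore at most $2^{BK}e^{-n'\kappa^2/8}$.

Since $\kappa=(c_0|a|)^K$, both errors are at most $\alpha$ under the stated condition on $n$. ∎
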